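# Congestion Collapse in Level-Triggered Consensus over Pure ALOHA without a Side Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The comparison of time- and event-triggered consensus by Meister, Dürr and Allgöwer (2022) grants the event-triggered agents a perfect side channel that announces every transmission attempt. We ask what this side channel is worth. We consider $N$ Brownian single integrators with a common level threshold on a pure ALOHA channel without acknowledgments, carrier sensing or backoff, and let $N\to\infty$. With the side channel, level triggering asymptotically matches time division multiple access (TDMA) at every fixed load below one. Without it, each agent restarts its trigger only after sending or receiving a packet. We prove that the best threshold then costs $(1+o(1))\sqrt N/\pi$ times as much as the best TDMA period. The cost explodes at the nominal load $\pi/(3\sqrt N)$, whereas the fraction of lost packets jumps from zero to one only at $\sqrt2$ times this load. Between these loads, almost every packet arrives and yet the cost is exponential in $\sqrt N/\log N$. The constants come from the number $\pi^2/18$ of bootstrap percolation.

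*Keywords:* Event-triggered control, Multi-agent systems, Consensus, Random access, Metastability.

## 1. Introduction

For a noisy integrator, Åström and Bernhardsson (2002) showed that event-triggered control (ETC) with a level threshold improves on time-triggered control (TTC) at the same sampling rate. Rabi and Johansson (2009) and Blind and Allgöwer (2013) examined how much of this improvement survives when independent loops share a medium.

For cooperating agents, Meister, Aurzada, Lifshits and Allgöwer (2024) proved that level triggering loses to TTC in large networks even over an ideal channel, although the cost ratio tends to one. Meister, Dürr and Allgöwer (2022) added delays and collisions, and compared TTC under TDMA with ETC under pure ALOHA. Their Section 3.3 assumes that the start of each packet is signaled to all agents instantly and without loss. All triggers therefore restart at every attempt, including the failed ones.

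This assumption has a large effect on the traffic. With threshold $\Delta$, the first of $N$ agents triggers after a time of about $\Delta^2/(2\log N)$. If nothing restarts the others, the traffic then grows to about $N/\Delta^2$ packets per unit time. Without the side channel, only a delivered packet stops this growth. If all early packets collide, the channel jams.

Bistability of ALOHA with retransmissions is classical (Carleial and Hellman, 1975), as is its study by large deviations (Cottrell et al., 1983). Ramesh et al. (2014) describe how collisions can reinforce congestion in event-based networks, and analyze such networks under a decoupling assumption. To our knowledge, no earlier work locates the collapse of level-triggered consensus or determines its cost.

We do both as $N\to\infty$, for a common threshold and triggers that restart after each sent or received packet. No independence of losses is assumed. We find two different critical loads, one for the cost and one for the loss fraction. We also show that the optimized cost exceeds that of TDMA by the factor $(1+o(1))\sqrt N/\pi$. The key step uses the representation of order statistics by Rényi (1953). It turns the event that all early packets collide into the event without double gaps that Holroyd (2003) and Holroyd, Liggett and Romik (2004) studied for bootstrap percolation and integer partitions.

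Section 2 specifies the model. Section 3 evaluates the cost with the side channel and reduces the cost without it to two moments of the time between deliveries. Section 4 estimates the probability and duration of a jam. Section 5 derives the main theorems, and Section 6 concludes.

## 2. Setup and Problem Formulation

Dynamics, cost, controller and channel are those of Meister et al. (2022). The $N\ge2$ agents obey
$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0,$$
with independent standard Brownian motions $v_i$. With the Laplacian $L$ of the complete graph, the cost and the normalized cost are
$$J=\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E[x^\top Lx]\,\mathrm dt,\qquad \tilde J=\frac{J}{\tau N(N-1)},$$
where $\tau>0$ is the duration of a packet.

**Assumption 1.** A packet started at time $s$ is delivered to all other agents at time $s+\tau$ if no other packet starts in $(s-\tau,s+\tau)$. We then call the start $s$ *isolated*. Otherwise the packet is lost.

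When a packet started by agent $j$ at time $s$ is delivered, each agent $i$ applies an impulse of size $x_j(s)-x_i(s)$.

TTC under TDMA with period $\tau/\rho$ has the cost $\tilde J_{\rm TT}=1/(2\rho)+1$ for $\rho\in(0,1]$ (Meister et al., 2022, Section 4.1). Its minimum is $3/2$.

Under ETC, agent $i$ starts a packet as soon as
$$|v_i(t)-v_i(\hat t_i)|\ge\Delta,$$
where $\hat t_i$ is its latest restart time, initially $0$. The agent can evaluate this condition because it knows its own state and input. We compare two restart rules.

- **Rule S (side channel).** All agents restart whenever any packet starts. This is the model of Meister et al. (2022).
- **Rule L (local information).** An agent restarts at the end of every packet that it has sent or received. It does not trigger while it is sending.

Rule L needs no channel feedback. We write $\tilde J_{\rm S}$ and $\tilde J_{\rm L}$ for the two costs.

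By Brownian scaling, $\tilde J$ depends on $\tau$ and $\Delta$ only through $b=\tau/\Delta^2$. In all proofs, we therefore take the threshold to be $1$ and the packet duration to be $b$. Let $\sigma$ be the exit time of a standard Brownian motion from $(-1,1)$. Let $T$ be the minimum of $N$ independent copies of $\sigma$, and put $m=\mathbb E[T]$. The *nominal load* is
$$\rho=b/m .$$
It is the actual network load under Rule S.

All asymptotic statements refer to $N\to\infty$ unless stated otherwise, and $\log$ is the natural logarithm. We abbreviate
$$d=N-1,\qquad a=\frac{\sqrt N}{\log N},\qquad I(r)=\frac{2\pi^2}{9r}.$$

## 3. Cost Analysis for the Restart Rules

### 3.1 General Cost Analysis

Let $\Pi$ be the orthogonal projection onto the vectors with zero sum, so that $x^\top Lx=N|\Pi x|^2$. If $s$ is the start of the latest packet delivered by time $t$, with $s=0$ if there is none, then
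$$\Pi x(t)=\Pi\big(v(t)-v(s)\big).\tag{1}$$
The process $B=\Pi v$ is a $d$-dimensional standard Brownian motion.

We need some standard properties of $\sigma$, which follow from the series for its law (Borodin and Salminen, 2002). The moments of $T$ are from Meister et al. (2024, Lemma 5).

**Fact 1.** We have $\mathbb E[\sigma]=1$ and $\mathbb E[e^{-\lambda\sigma}]=1/\cosh\sqrt{2\lambda}$. The distribution function $F$ of $\sigma$ has a continuous positive density $f$ on $(0,\infty)$, and $f/(1-F)$ is bounded by a constant $H$. With $g=f/F$,
$$\log\frac1{F(t)}\sim\frac1{2t},\qquad g(t)\sim2\log^2\frac1{F(t)}\qquad(t\downarrow0).\tag{2}$$
Moreover, $m\sim1/(2\log N)$ and $\mathbb E[T^2]\sim m^2$. In particular, $T/m\to1$ in probability.

**Fact 2.** Let $0=t_0<t_1<\dots$ have i.i.d. increments with finite mean $\mu$, and let $c_k=\int_{t_k}^{t_{k+1}}|\Pi x|^2\,\mathrm dt$. Suppose that $\sup_k\mathbb E[c_k^2]<\infty$ and that $(c_k)$ almost surely agrees eventually with a stationary ergodic sequence of mean $\bar c$. Then $\tilde J=\bar c/(bd\mu)$.

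*Proof.* By the ergodic theorem, $M^{-1}\int_0^M|\Pi x|^2\,\mathrm dt\to\bar c/\mu$ almost surely. By Hölder's inequality, the $L^{3/2}$ norm of this average is at most $M^{-1}\sum_k\|c_k\|_2\,\mathbb P(t_k\le M)^{1/6}$. This is bounded for $M\ge1$ because $\mathbb P(t_k\le k\mu/2)$ decays exponentially in $k$. Hence the expectations converge as well. ∎

In high dimension, the cost accumulated up to a stopping time is almost determined by the second moment of that time.

**Lemma 1.** Let $C$ be a stopping time of $v$, and let $Q(C)=\mathbb E\int_0^C|B|^2\,\mathrm dt$. Then
$$\kappa^{-1}\,\frac d2\,\mathbb E[C^2]\le Q(C)\le\kappa\,\frac d2\,\mathbb E[C^2],\qquad\kappa=\frac{\sqrt{N+1}+\sqrt2}{\sqrt{N+1}-\sqrt2}.$$
If $C$ is finite, then also $\mathbb E|B(C)|^4\le2(d+2)Q(C)$.

*Proof.* For bounded $C$, Itô's formula gives the standard identities
$$\mathbb E|B(C)|^4=2(d+2)Q(C),\qquad\mathbb E\big[(|B(C)|^2-dC)^2\big]=4Q(C).$$
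By the triangle inequality, $d\|C\|_2$ lies between the two numbers $\sqrt{2Q(C)}\,(\sqrt{d+2}\pm\sqrt2)$. Squaring gives the bounds. For general $C$, apply them to $C\wedge n$ and use monotone convergence and Fatou's lemma. ∎

### 3.2 Triggering with the Side Channel

Under Rule S, consecutive losses are dependent and are correlated with the states. The following proof accounts for this. It confirms the limit suggested by the cost formula of Meister et al. (2022), which treats losses as independent.

**Theorem 1.** For every fixed $\rho\in(0,1)$, we have $\tilde J_{\rm S}\to1/(2\rho)+1$.

*Proof.* Let $t_k$ be the packet starts, $T_k=t_k-t_{k-1}$ and $Y_k=B(t_k)-B(t_{k-1})$. The noise segments between starts are i.i.d., and we extend them to all $k\in\mathbb Z$. Packet $k$ is delivered if and only if $T_k\ge b$ and $T_{k+1}\ge b$.

Let $n^*\ge1$ be minimal such that packet $-n^*$ is delivered. By Fact 1, $q=\mathbb P(T<b)\to0$. The packets $-1,-3,\dots$ are lost independently, so $\mathbb P(n^*>l)\le(2q)^{l/2}$. This tail bound and the exponential tail of $T$ allow us to use Fact 2.

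By (1), the disagreement on $[t_0,t_1)$ is $B(t)-B(t_0)$, plus the offset $G=\sum_{0\le l<n^*}Y_{-l}$ for as long as packet $0$ has not been delivered. The offset lasts for the time $T_1\wedge b$ if $T_0\ge b$, and for the time $T_1$ otherwise. Changing the sign of one noise segment leaves all $T_k$ unchanged, so cross terms between segments have mean zero. With $V=\sum_{0\le l<n^*}|Y_{-l}|^2$, this gives
$$\bar c=Q(T)+\mathbb E[V;T_0\ge b]\,\mathbb E[T\wedge b]+\mathbb E[V;T_0<b]\,m .$$

We have $\mathbb E|Y_0|^2=dm$. Lemma 1 yields $Q(T)\sim dm^2/2$ and $\mathbb E|Y_0|^4=O(d^2m^2)$. By the Cauchy–Schwarz inequality,
$$\mathbb E[V-|Y_0|^2]+\mathbb E[|Y_0|^2;T_0<b]\le O(dm)\Big(\sum_{l\ge1}(2q)^{l/4}+\sqrt q\Big)=o(dm).$$
Since $\mathbb E[T\wedge b]\sim b$, we obtain $\bar c\sim dm(m/2+b)$. Fact 2 completes the proof. ∎

### 3.3 Triggering without the Side Channel

From now on, we consider Rule L. Define the *free system* by letting all agents ignore receptions. Agent $i$ then starts packets at the times
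$$\sigma_{i,1},\quad\sigma_{i,1}+b+\sigma_{i,2},\quad\dots,$$
where the $\sigma_{i,l}$ are independent copies of $\sigma$. Let $S$ be the first isolated start of the free system, and let $C=S+b$.

The actual system has the same starts as the free one until the stopping time $C$. At that time, the channel is idle and all agents restart. The evolution therefore splits into *cycles* with i.i.d. noise segments, each containing exactly one delivered packet.

For fixed $N$ and $b$, the length $C$ has an exponential tail. Indeed, the mean exit time from any point of $(-1,1)$ is at most one. Whatever the past at time $t$, each agent thus has its next start by $t+b+2$ with probability at least $1/2$. With probability bounded away from zero, the following start of agent 1 then lies in $[t+2b+3,t+2b+4]$, while those of all other agents lie beyond $t+3b+4$. That start of agent 1 is isolated.

**Lemma 2.** Let $\Gamma=\mathbb E[C^2]/(2b\,\mathbb E[C])$. There is an absolute constant $c$ such that, for all $N\ge2$ and $b>0$,
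$$\kappa^{-1}\Gamma\le\tilde J_{\rm L}\le(\kappa+c/N)\Gamma+72 .$$

*Proof.* By (1), each cycle after the first begins with a disagreement distributed as $\Pi\xi$, where $\xi=v(C)-v(S)$. This offset is symmetric and independent of the noise in the new cycle. Fact 2 gives
$$\tilde J_{\rm L}=\frac{Q(C)}{bd\,\mathbb E[C]}+\frac{\mathbb E|\Pi\xi|^2}{bd}.$$
Lemma 1 bounds the first term. For the second, let
$$W_k=\frac1b\sum_{i=1}^N\ \sup_{0\le s\le2b}|v_i(kb+s)-v_i(kb)|^2 .$$
Doob's inequality gives $\mathbb E[W_k]\le8N$ and $\operatorname{Var}W_k=O(N)$. Hence $\mathbb E(W_k-9N)_+\le\operatorname{Var}(W_k)/(4N)=O(1)$. Since $|\xi|^2\le4bW_k$ for $k=\lfloor S/b\rfloor$,
$$|\xi|^2/b\le36N+4\sum_{k\ge0}\mathbf 1\{C>kb\}(W_k-9N)_+ .$$
The two factors in each summand are independent, and $\sum_k\mathbb P(C>kb)\le2\mathbb E[C]/b\le4\Gamma$. Taking expectations and dividing by $d$ proves the claim. ∎

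Since $\kappa\to1$, it remains to find the first two moments of $C$.

## 4. Jams under Pure ALOHA

This section concerns the free system. We put
$$s_N=\frac{10}{9\log N},\qquad b_r=\frac{r}{2\sqrt N\log N},$$
and call a cycle *jammed* if $C>s_N$. By Fact 1, $\sqrt N\rho\to r\in(0,\infty)$ is equivalent to $b\sim b_r$. Note that
$$2Nb_r=ra,\qquad\tfrac12b_r\log^2N=\frac r{4a}.\tag{3}$$

### 4.1 First Starts

Let $X_1<\dots<X_N$ be the ordered first starts of the agents, and set $X_{N+1}=\infty$.

**Fact 3** (Rényi, 1953). The variables
$$E_k=k\log\frac{F(X_{k+1})}{F(X_k)}=k\int_{X_k}^{X_{k+1}}g(t)\,\mathrm dt,\qquad k=1,\dots,N,\tag{4}$$
are independent standard exponentials. Moreover, $X_k$ is a function of $E_k,\dots,E_N$.

Extend $(E_k)$ to an infinite i.i.d. sequence. Given $\varepsilon>0$, call an index $k$ *long* if $E_k\ge k\varepsilon$, and *short* otherwise. Indices are long independently, with probabilities $e^{-k\varepsilon}$. Let $G_\varepsilon$ be the event that index 1 is short and no two consecutive indices are long. If $g$ were equal to the constant $\varepsilon/b$, the short indices would be exactly those for which packets $k$ and $k+1$ overlap.

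**Fact 4** (Holroyd, Liggett and Romik, 2004, Theorem 2 and Section 4). We have
$$\mathbb P(G_\varepsilon)=\prod_{j\ge0}\big(1-e^{-(6j+1)\varepsilon}\big)\big(1-e^{-(6j+5)\varepsilon}\big),\qquad\lim_{\varepsilon\downarrow0}\varepsilon\log\mathbb P(G_\varepsilon)=-\frac{\pi^2}{18}.$$

We need a version of the upper bound that tolerates some exceptions.

**Lemma 3.** For every $\eta>0$, there is $\alpha\in(0,1)$ with the following property. Let $\mathcal K=\mathbb N\cap[\alpha/\varepsilon,1/(\alpha\varepsilon)]$, and let $Z$ count the pairs $\{k,k+1\}\subset\mathcal K$ of long indices. If $n=o(1/\varepsilon)$ as $\varepsilon\downarrow0$, then, for small $\varepsilon$,
$$\mathbb P(Z\le n)\le\exp\big(-(\pi^2/18-\eta)/\varepsilon\big).$$

*Proof.* The function $-\log(1-e^{-z})$ is decreasing and integrable on $(0,\infty)$. We can therefore choose $\alpha$ such that, for small $\varepsilon$, all indices outside $\mathcal K$ are short with probability at least $e^{-\eta/(2\varepsilon)}$. This event is independent of $\{Z=0\}$, and the two together imply $G_\varepsilon$. Thus
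$$\mathbb P(Z=0)\le e^{\eta/(2\varepsilon)}\,\mathbb P(G_\varepsilon).$$

A pattern on $\mathcal K$ with $Z\le n$ becomes one with $Z=0$ after at most $n$ long indices are made short. For $k\in\mathcal K$, the odds of being long are $1/(e^{k\varepsilon}-1)\le1/\alpha$. Consequently,
$$\mathbb P(Z\le n)\le\mathbb P(Z=0)\sum_{j\le n}\binom{|\mathcal K|}j\alpha^{-j}=e^{o(1/\varepsilon)}\,\mathbb P(Z=0).$$
Fact 4 gives the claim. ∎

### 4.2 Repeated Starts

Before time $s_N$, few agents send twice. Let $n_i$ be the number of starts of agent $i$ in $[0,s_N]$, and let $R=\sum_i(n_i-1)_+$.

**Lemma 4.** For large $N$, uniformly in $b>0$ and $n\ge1$,
$$\mathbb P(R\ge n)\le2N^{-n/2},\qquad\mathbb E\Big[\sum_in_i;\,R\ge1\Big]=O(N^{-1/4}).$$

*Proof.* Chernoff's bound with $\lambda=j^2/(2s_N^2)$ gives
$$\mathbb P(n_i\ge j)\le e^{\lambda s_N}\big(\cosh\sqrt{2\lambda}\big)^{-j}\le2^jN^{-9j^2/20}.$$
Hence $\mathbb E[N^{(n_i-1)_+/2}]=1+O(N^{-13/10})$. By independence, $\mathbb E[N^{R/2}]\le2$, and Markov's inequality proves the first claim.

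The second expectation is at most $\sum_{i,j}\mathbb E[n_i;n_j\ge2]$. The terms with $i\ne j$ contribute $O(N^{2-9/20-9/5})$, and the others contribute $O(N^{1-9/5})$. ∎

After a time of order one, the starts of each agent are nearly stationary. Define
$$\psi_b(\ell)=\frac{\mathbb E[(\sigma+b)\wedge\ell]}{1+b}\le\ell .$$

**Lemma 5.** For every $\eta\in(0,1)$, there is $M=M(\eta)$ with the following property. Let $b\le1$, $0<\ell\le3b$, $s\ge0$ and $t\ge s+M$. Given its starts up to time $s$, an agent has a start in $(t,t+\ell)$ with conditional probability between $(1-\eta)\psi_b(\ell)$ and $(1+\eta)\psi_b(\ell)$. Moreover, $\psi_b(\ell)\ge\ell/6$.

*Proof.* The last claim follows from $(\sigma+b)\wedge\ell\ge\ell/3$.

Add a fictitious start at $-b$. The starts then form a renewal process with increments $\sigma+b$, and the time since the last start, called the age, is a Markov process. In stationarity, an interval of length $\ell$ contains a start with probability $\psi_b(\ell)$.

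From any age at time $0$, the next start occurs by time $3$ with probability at least $1/2$. The following start then has density at least $\min_{[1,6]}f$ on $[5,6]$. With probability at least $\mathbb P(\sigma>1)$, no further start occurs by time $6$. The law of the age at time $6$ thus dominates $c_0$ times Lebesgue measure on $[0,1]$, with an absolute constant $c_0>0$.

By Doeblin's theorem, the conditional law of the age at time $t$ is within total variation distance $(1-c_0)^{\lfloor M/6\rfloor}$ of stationarity. From any age, the probability of a start within time $\ell$ is at most $H\ell$. The error is therefore at most $H\ell(1-c_0)^{\lfloor M/6\rfloor}$, which is below $\eta\ell/6$ for large $M$. ∎

### 4.3 Cycles without a Jam

Let $\nu$ be the number of packets in a cycle.

**Lemma 6.** If $b\sim b_r$ with $r\in(0,\infty)$, then
$$\mathbb E[C^j;C\le s_N]\sim m^j\quad(j=1,2),\qquad\mathbb E[\nu-1;C\le s_N]\to0 .$$

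*Proof.* Outside an event of probability at most $N^{-2}$, we have $F(X_1)\ge N^{-3}$. For large $N$, Fact 1 then gives $g\le20\log^2N$ on $[X_1,\infty)$. By (4), for $k\le5$,
$$X_{k+1}-X_k<b\quad\Longrightarrow\quad E_k\le100\,b\log^2N=O(N^{-1/2}\log N).\tag{5}$$
With probability tending to one, therefore, $X_2-X_1\ge b$. In that case $\nu=1$ and $C=X_1+b$. Thus $C/m\to1$ in probability. As $s_N/m\to20/9$, bounded convergence proves the first claim.

For the second claim, the event $\{\nu\le5\}$ contributes at most $4\,\mathbb P(\nu>1)\to0$. The event $\{R\ge1\}$ contributes $o(1)$ by Lemma 4.

On $\{C\le s_N,\ R=0,\ \nu>5\}$, the cycle contains only first starts, so $\nu\le N$. The packets at $X_1$, $X_3$ and $X_5$ are all lost. The left side of (5) thus holds for $k=1$, for some $k\in\{2,3\}$, and for some $k\in\{4,5\}$. This has probability $O(N^{-3/2}\log^3N)=o(1/N)$. ∎

### 4.4 Probability and Duration of a Jam

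We first show that jams are rare, and then bound their duration.

**Lemma 7.** If $b\sim b_r$ with $r\in(0,\infty)$, then
$$\mathbb P(C>s_N)\le\exp\big(-(I(r)-o(1))a\big).$$

*Proof.* Fix a small $\eta>0$ and let $\varepsilon=(1+\eta)r/(4a)$. Take $\mathcal K=\{k_0,\dots,k_1\}$ and $Z$ from Lemma 3. Both $k_0$ and $k_1$ are of order $a$. Consider the event
$$\mathcal D=\big\{F(X_{k_0})\ge N^{-1/2}\log^{-2}N,\ \ F(X_{k_1+1})\le N^{-1/2}\big\}.$$
If it fails, either a binomial variable with mean $a/\log N$ is at least $k_0$, or one with mean $\sqrt N$ is at most $k_1$. Chernoff's bounds give $a^{-1}\log\mathbb P(\mathcal D^c)\to-\infty$.

On $\mathcal D$ and for large $N$, (2) and (3) imply that $g\le\varepsilon/b$ on $[X_{k_0},X_{k_1+1}]$ and that $X_{k_1+1}+b\le s_N$. By (4), every long $k\in\mathcal K$ then satisfies $X_{k+1}-X_k\ge b$. So there are at least $Z$ first starts in $[0,s_N-b]$ at distance at least $b$ from all other first starts.

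If $C>s_N$, none of these is isolated. Each must therefore collide with a repeated start in $[0,s_N]$. One repeated start collides with at most two of them, whence $Z\le2R$. With $n=\lceil a/\sqrt{\log N}\rceil$, we obtain
$$\mathbb P(C>s_N)\le\mathbb P(\mathcal D^c)+\mathbb P(R\ge n)+\mathbb P(Z\le2n).$$
By Lemma 4, the second term is at most $2\exp(-a\sqrt{\log N}/2)$. Lemma 3 bounds the third. Since $\pi^2/(18\varepsilon)=I(r)a/(1+\eta)$, letting $\eta\downarrow0$ finishes the proof. ∎

**Lemma 8.** If $b\to0$ and $Nb/\log N\to\infty$, then
$$\mathbb E[C^j\mid C>s_N]\le\exp\big((2j+o(1))Nb\big),\qquad j=1,2 .$$

*Proof.* Fix $\eta\in(0,1)$. Condition on all starts up to a time $s$, and let $t=s+M$ with $M=M(\eta)$. Suppose that agent 1 has a start in $(t+b,t+(1+\eta)b)$ and that no other agent has one in $(t,t+(2+\eta)b)$. That start is isolated, so $C\le s+M+1$ for large $N$.

By Lemma 5 and the independence of the agents, this event has conditional probability at least
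$$w=(1-\eta)\frac{\eta b}6\big(1-(1+\eta)(2+\eta)b\big)^{N-1}.$$
The event $\{C>s\}$ is determined by the starts up to time $s$. Given $C>s_N$, the variable $(C-s_N)/(M+1)$ is therefore stochastically dominated by a geometric variable with mean $1/w$. We have $\log(1/w)\sim(1+\eta)(2+\eta)Nb$, and $\eta$ is arbitrary. ∎

For the matching lower bound, put
$$\Lambda(b)=N\psi_b(2b)=N\Big(1-\frac{1-\mathbb E[\sigma\wedge b]}{1+b}\Big).$$
This function increases in $b$, and $\Lambda(b)\sim2Nb$ whenever $b\to0$. The next estimate is uniform in $b$, which will let us optimize over all thresholds.

**Lemma 9.** Fix $r>0$ and $\eta\in(0,1)$. For all large $N$ and all $b\in[b_r,1]$,
$$\mathbb P\big(C\ge e^{(1-\eta)\Lambda(b)}\big)\ge e^{-(1+\eta)I(r)a}.$$

*Proof.* Fix $\gamma\in(0,1/10)$, and let
$$K=\lceil N^{1/2+\gamma}\rceil,\qquad\varepsilon=(1-5\gamma)\frac r{4a},\qquad D=e^{(1-3\gamma)\Lambda(b)}.$$
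We make the earliest packets collide and show that the remaining agents then keep the channel jammed.

*Step 1: early collisions.* The event $\mathcal H=\{K/(2N)\le F(X_K)\le2K/N\}$ has probability tending to one, since $F(X_K)$ is a uniform order statistic. Let $G'\supset G_\varepsilon$ be the event that index 1 is short and no two consecutive indices below $K$ are long. By Fact 3, $G'$ and $\mathcal H$ are independent.

On $\mathcal H$, (2) and (3) give $g\ge\varepsilon/b_r$ on $(0,X_K]$ for large $N$. Every short $k<K$ thus satisfies $X_{k+1}-X_k<b$. On $G'\cap\mathcal H$, none of $X_1,\dots,X_{K-1}$ is isolated.

Now condition on $X_1,\dots,X_K$ in this event and on the identities of these $K$ agents. Write $y=X_K$, so that $y\le1$ for large $N$. The other $N-K$ agents, called *late*, are independent and are conditioned only on having no start up to time $y$.

*Step 2: no early repetition.* With conditional probability
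$$(1-F(y))^K\ge e^{-4K^2/N}=e^{-o(a)},$$
the second exit times of all $K$ early agents exceed $y$. Then $[0,y)$ contains no isolated start. This event is independent of the late agents.

*Step 3: the jam persists.* We claim that, with conditional probability $1-o(1)$, every interval $(t-b,t+b)$ with $t\in[y,D]$ contains starts of two different late agents. This excludes isolated starts in $[y,D]$.

If each late agent has a start in a given interval with probability at least $q$, then fewer than two of them do so with probability at most
$$N\exp\big(-(N-K-1)q\big).\tag{6}$$

Let $M=M(\gamma)$, and first take $t\le M+2$. The interval $(t-b,t+b)$ contains one of the $O(1/b_r)$ intervals
$$\big(y+jb_r/2,\ y+(j+1)b_r/2\big)\subset[y,M+3].$$
On $[y,M+3]$, we have $f=gF\ge c_1K/(2N)$, where $c_1=\inf_{(0,M+3]}g>0$. Hence (6) applies with $q=c_1Kb_r/(4N)$. As $Nq$ is of order $N^\gamma/\log N$, the union bound over these intervals tends to zero.

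Next take $M+2<t\le D$. The interval $(t-b,t+b)$ contains an interval
$$\big(j\gamma b,\ j\gamma b+(2-\gamma)b\big)\quad\text{with}\quad y+M\le j\gamma b\le D .$$
There are at most $1+D/(\gamma b_r)$ such intervals. By Lemma 5 with $s=y$ and the concavity of $\psi_b$, (6) applies with $q=(1-\gamma)(1-\gamma/2)\Lambda(b)/N$. For large $N$, the union bound is at most
$$N\Big(1+\frac D{\gamma b_r}\Big)e^{-(1-2\gamma)\Lambda(b)}\le\frac{2N}{\gamma b_r}\,e^{-\gamma\Lambda(b_r)}\to0 .$$
This proves the claim, uniformly in $b$ and in the conditioning.

The three steps and Fact 4 yield
$$\mathbb P(C\ge D)\ge e^{-o(a)}\,\mathbb P(G_\varepsilon)=\exp\Big(-\Big(\frac{I(r)}{1-5\gamma}+o(1)\Big)a\Big).$$
It remains to choose $\gamma$ small enough. ∎

## 5. Performance Comparison

Under Rule L, the law of large numbers gives the long-run fraction of lost packets and the realized network load as
$$p=1-\frac1{\mathbb E[\nu]},\qquad\rho_{\rm real}=\frac{b\,\mathbb E[\nu]}{\mathbb E[C]}.$$

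**Theorem 2.** Consider Rule L with thresholds such that $\sqrt N\rho\to r\in(0,\infty)$.

1. If $r<\pi/3$, then $p\to0$, $\rho_{\rm real}\sim\rho$ and
$$\tilde J_{\rm L}\sim\frac1{2\rho}.$$
2. If $\pi/3<r<\sqrt2\,\pi/3$, then $p\to0$ and $\rho_{\rm real}\sim\rho$, but
$$\log\tilde J_{\rm L}\sim\Big(2r-\frac{2\pi^2}{9r}\Big)\frac{\sqrt N}{\log N}.$$
3. If $r>\sqrt2\,\pi/3$, then $p\to1$ and
$$\log\tilde J_{\rm L}\sim r\,\frac{\sqrt N}{\log N}.$$

*Proof.* For $j=1,2$, we have
$$\mathbb E[C^j;C>s_N]=\exp\big((jr-I(r)+o(1))a\big).\tag{7}$$
The upper bound follows from Lemmas 7 and 8 and (3). For the lower bound, apply Lemma 9 with $r'<r$, and let $r'\uparrow r$ and $\eta\downarrow0$. Adding Lemma 6 gives
$$\mathbb E[C^j]=(1+o(1))m^j+\exp\big((jr-I(r)+o(1))a\big).$$

The exponent changes sign at $r=\pi/3$ for $j=2$, and at $r=\sqrt2\,\pi/3$ for $j=1$. Moreover, $\log m$ and $\log b$ are $o(a)$. In the three cases, respectively, we obtain
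$$\Gamma\sim\frac m{2b}\to\infty,\qquad\log\Gamma\sim(2r-I(r))a,\qquad\log\Gamma\sim ra .$$
Lemma 2 transfers these relations to the cost.

The packets of one agent do not overlap, so $\nu\le NC/b$. If $r<\sqrt2\,\pi/3$, then (7) gives $\mathbb E[\nu;C>s_N]\to0$, and Lemma 6 yields $\mathbb E[\nu]\to1$. Together with $\mathbb E[C]\sim m$, this shows that $p\to0$ and $\rho_{\rm real}\sim\rho$.

Finally, let $\nu_1$ count the packets of agent 1 in the cycle. Then $C\le\sum_{l\le\nu_1+1}(\sigma_{1,l}+b)$. The event $\{\nu_1\ge l-1\}$ is determined at the $(l-1)$-th start of agent 1, so it is independent of $\sigma_{1,l}$. Hence $\mathbb E[C]\le(1+b)(\mathbb E[\nu]+1)$. For $r>\sqrt2\,\pi/3$, the left side diverges, and thus $p\to1$. ∎

The two critical loads differ because the loss fraction depends on the first moment of the jam duration, while the cost depends on the second. In the middle regime, the channel is almost always idle and almost every packet arrives. These traffic averages give no indication of the cost.

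We can now optimize over all thresholds.

**Theorem 3.** Under Rule L,
$$\inf_{\Delta>0}\tilde J_{\rm L}\sim\frac{3\sqrt N}{2\pi}=\frac{\sqrt N}\pi\,\min_{\rho\in(0,1]}\tilde J_{\rm TT}.$$
Every asymptotically optimal sequence of thresholds satisfies
$$\rho\sim\frac\pi{3\sqrt N},\qquad\text{equivalently}\qquad\Delta^2\sim\frac6\pi\,\tau\sqrt N\log N .$$

*Proof.* The upper bound follows from Theorem 2 by letting $r\uparrow\pi/3$. For the lower bound, fix $r>\pi/3$ and distinguish three ranges of $b$.

*Range $b\le b_r$.* Since $C\ge X_1$, Lemma 2 gives, for every $b$,
$$\tilde J_{\rm L}\ge\frac{\mathbb E[C]}{2\kappa b}\ge\frac1{2\kappa\rho}.\tag{8}$$
In this range, the right side is at least $(1-o(1))\sqrt N/(2r)$.

*Range $b_r\le b\le1$.* The Cauchy–Schwarz inequality and Lemma 9 give
$$\Gamma\ge\tfrac12\sqrt{\mathbb E[C^2]}\ge\tfrac12\exp\Big((1-\eta)\Lambda(b_r)-\tfrac12(1+\eta)I(r)a\Big).$$
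We have $\Lambda(b_r)\sim ra$ and $2r>I(r)$. For small $\eta$, the right side is therefore at least $e^{c_2a}$ with some $c_2>0$.

*Range $b>1$.* Suppose that agent $i$ has an isolated start at time $z$. Then no other agent $j$ sends or triggers during $(z,z+1)$, which forces $|v_j(z+1)-v_j(z)|\le2$. Given the starts of agent $i$, this has probability at most $\theta^{N-1}$, where $\theta=\mathbb P(|v_1(1)|\le2)<1$. Each agent has at most $n$ starts in $[0,nb)$, so
$$\mathbb P(S<nb)\le Nn\theta^{N-1}.$$
With $n=\lfloor\theta^{1-N}/(2N)\rfloor$, we obtain $\Gamma\ge\mathbb E[C]/(2b)\ge n/4$.

In the last two ranges, the cost thus exceeds every power of $N$, uniformly in $b$. Letting $r\downarrow\pi/3$ proves the lower bound.

For asymptotically optimal thresholds, the last two ranges show that $\limsup\sqrt N\rho\le\pi/3$, and (8) shows that $\liminf\sqrt N\rho\ge\pi/3$. ∎

At a fixed nominal load, the counterpart of Theorem 1 is as follows.

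**Theorem 4.** Under Rule L, for every fixed $\rho>0$,
$$\log\tilde J_{\rm L}\sim\frac{\rho N}{\log N}.$$

*Proof.* Here $b\to0$ and $\Lambda(b)\sim2Nb\sim\rho N/\log N$, so $a=o(Nb)$. Lemma 8, together with Lemma 9 for $r=1$, gives $\log\mathbb E[C^j]\sim2jNb$ for $j=1,2$. Hence $\log\Gamma\sim2Nb$, and Lemma 2 completes the proof. ∎

**Remark 1.** Random access alone does not cause the factor $\sqrt N$. Replace the level triggers by independent Poisson clocks of rate $1/(N\tau)$, whose rings are ignored while the agent is sending. In any window of length $3\tau$, with probability $e^{-3}$, there is exactly one ring and it falls in the middle third. This produces an isolated start. The cycles are now independent of the noise, so $\tilde J=1+\mathbb E[C^2]/(2\tau\mathbb E[C])$, which is bounded in $N$. For large $N$, optimally tuned level triggering under Rule L therefore loses even to transmitting at random.

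## 6. Conclusion

We determined the value of the side channel in level-triggered consensus over pure ALOHA for large networks. With it, ETC asymptotically matches TDMA at every fixed load below one. When agents restart only after sending or receiving, the optimized cost is larger than that of TDMA by the factor $(1+o(1))\sqrt N/\pi$. The cause is a jam that, at nominal load $r/\sqrt N$, has probability $e^{-(I(r)+o(1))a}$ and mean duration $e^{(r+o(1))a}$. It dominates the cost at loads where it does not yet affect the loss fraction.

The theorems are asymptotic, and we have not quantified their accuracy for moderate $N$. They concern a common constant threshold without acknowledgments, carrier sensing or backoff. The behavior inside the two critical windows and the corresponding constants for slotted ALOHA remain open.
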